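# The Limit of Convex Scenario Programs Without Coercivity or Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramponi proved that the value of a convex scenario program converges almost surely to the value of the essential robust problem. He assumed lower semicontinuous costs, independent and identically distributed scenarios, and coercivity. This paper determines the limit without these three hypotheses. Consider jointly measurable costs with convex sublevel sets in $\mathbb R^d$, and any sampling sequence that almost surely avoids each null event and visits each event of positive probability. Then the scenario value converges almost surely to the limit of the chance-constrained values as the risk tends to zero. The condition on the sampling is necessary for this to hold for all such costs. Consistency therefore holds exactly when there is no gap between this limit and the essential robust value. When there is a gap, no estimator is consistent under all bounded reweightings of the distribution. For continuous real-valued nonconvex costs on a closed subset of $\mathbb R^d$, with independent and identically distributed scenarios, a modified procedure is consistent whenever there is no gap. In general no estimator has this property if continuity is weakened to lower semicontinuity, or independence to ergodicity, or for convex lower semicontinuous costs in Hilbert space.

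**Key words.** scenario approach, consistency, chance constraints, dependent sampling, Helly's theorem, min-max optimization

**AMS subject classifications.** 90C15, 90C25, 90C47, 52A35

## 1. Introduction.

Let $(\Delta,\mathcal F,\mathsf P)$ be a probability space whose points index convex sets $\Theta_\delta\subseteq\mathbb R^d$. The program

$$\inf_\theta\ c^\top\theta\quad\text{subject to}\quad \mathsf P[\theta\in\Theta_\delta]=1 \tag{1}$$

is called the *essential robust problem* in [18]. Tolerating a risk $\varepsilon\in(0,1)$ turns it into the *chance-constrained problem*

$$\inf_\theta\ c^\top\theta\quad\text{subject to}\quad \mathsf P[\theta\in\Theta_\delta]\ge 1-\varepsilon. \tag{2}$$

Both problems depend on $\mathsf P$, which is often unknown. The scenario approach [4, 5] uses observations $\delta^{(1)},\dots,\delta^{(N)}$ instead, and solves

$$\inf_\theta\ c^\top\theta\quad\text{subject to}\quad \theta\in\Theta_{\delta^{(i)}},\quad i=1,\dots,N. \tag{3}$$

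An infeasible program has value $+\infty$. The approach is *consistent* if the value of (3) tends almost surely to the value of (1). The basic result is the following.

**Theorem 1 (Ramponi [18, Theorem 17]).** *Let the sets $\Theta_\delta$ be closed and convex, let the scenarios be independent with law $\mathsf P$, and let (3) be almost surely feasible for every $N$. Suppose that for some $N$, with positive probability, the feasible set of (3) has a nonempty bounded intersection with some set $\{c^\top\theta\le t\}$. Then the approach is consistent. If (1) has a unique solution, the solutions of (3) converge to it almost surely.*

The boundedness hypothesis is a form of coercivity. Ramponi conjectured that without some hypothesis of this kind nothing can be proved about the convergence of the scenario value [18, section 2.3]. A small example suggests what happens in its absence.

*Example* 1. Let $\Delta=[0,1]$, $\theta=(x,y)$, $c^\top\theta=y$, and

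$$\Theta_\delta=\{(x,y):x\ge0,\ y\ge0,\ \delta x+y\ge1\}.$$

Increasing $x$ is free, so coercivity fails for every $\mathsf P$. If $\mathsf P$ has an atom at $0$, then (1) has value $1$. So do (2) for small $\varepsilon$ and, almost surely, (3) for large $N$. If $\mathsf P$ is uniform, then (1) still has value $1$, but (2) has value $0$ for every $\varepsilon$, and almost surely (3) has value $0$ for every $N$. In both cases (3) follows (2) with vanishing risk. □

I will show that this holds for every measurable family of convex sets in $\mathbb R^d$. The sets need not be closed, no minimum needs to be attained, and the scenarios may be dependent, nonstationary, or chosen adaptively. It is enough that the sampling avoids each null event and visits each of the other events, almost surely. The only cause of inconsistency is then a *gap* between (1) and the limit of (2). I will also show that no other estimator overcomes such a gap, and study how much of this picture survives without convexity.

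*Structure of the paper.* Section 2 passes to the min-max formulation, summarizes the results, and compares them with the literature. Section 3 collects properties of the gap and proves the main tool, a Helly-type alternative. Section 4 contains the main result (Theorem 9) and shows that it is optimal. Section 5 treats nonconvex costs. Section 6 returns to problems (1)–(3), and section 7 concludes.

## 2. Formalization of the problem: min-max programs and sampling.

### 2.1. Scenario min-max problems.

Let $\mathcal X\subseteq\mathbb R^d$ be a nonempty Borel set, and let $f_\delta:\mathcal X\to\mathbb R\cup\{+\infty\}$ for $\delta\in\Delta$. In the notation of [18], put

$$\hat f_N(x)=\max_{i\le N}f_{\delta^{(i)}}(x),\qquad y_N^*=\inf_{x\in\mathcal X}\hat f_N(x),$$

$$\mathsf V(x,t)=\mathsf P[f_\delta(x)>t],\qquad \mathbf L(x)=\operatorname*{ess\,sup}_{\delta}f_\delta(x),\qquad y^{**}=\inf_{x\in\mathcal X}\mathbf L(x).$$

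Values and limits are taken in $[-\infty,+\infty]$. For real $t$, the inequality $\mathbf L(x)\le t$ is equivalent to $\mathsf V(x,t)=0$. The first assumption holds throughout.

**Assumption 1.** *The map $(\delta,x)\mapsto f_\delta(x)$ is $\mathcal F\otimes\mathrm{Borel}$-measurable.*

I will use the measurable projection theorem [7, Theorem III.23]: the projection on $\Delta$ of a set in $\mathcal F\otimes\mathrm{Borel}(\mathbb R^n)$ belongs to the completion of $\mathcal F$ under any probability. It makes $y_N^*$ universally measurable. It also places in the completion of $\mathcal F$ the events defined below by a quantifier over a Euclidean variable. Each such event contains a set of $\mathcal F$ with the same probability.

The second assumption is used only where stated. Convex costs satisfy it.

**Assumption 2.** *For all $\delta\in\Delta$ and $t\in\mathbb R$, the set $\{x\in\mathcal X:f_\delta(x)\le t\}$ is convex.*

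**Definition 2.** *A sequence $(\delta^{(i)})_{i\ge1}$ of random elements of $\Delta$ is* faithful *to $\mathsf P$ if, for each $A\in\mathcal F$,*

1. *if $\mathsf P[A]=0$, then almost surely no $\delta^{(i)}$ lies in $A$;*
2. *if $\mathsf P[A]>0$, then almost surely some $\delta^{(i)}$ lies in $A$.*

Independent and identically distributed (i.i.d.) scenarios with law $\mathsf P$ are faithful. By the ergodic theorem, so is every stationary ergodic sequence with marginal $\mathsf P$.

Adaptive sampling is covered as well. Suppose that the conditional law of $\delta^{(i)}$ given the past has a density with respect to $\mathsf P$ that is at least $c_i$, where the constants $c_i\ge0$ satisfy $\sum_i c_i=\infty$. Then null events are avoided, and an event with $\mathsf P[A]>0$ is missed forever with probability at most $\prod_i(1-c_i\mathsf P[A])=0$.

### 2.2. The vanishing-risk value: main results of the paper.

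**Definition 3.** *For $\varepsilon\in(0,1)$ let*

$$y(\varepsilon)=\inf\{t\in\mathbb R:\mathsf V(x,t)\le\varepsilon\text{ for some }x\in\mathcal X\}.$$

*The* vanishing-risk value *is $y^\circ=\lim_{\varepsilon\downarrow0}y(\varepsilon)$. The probability $\mathsf P$ has a* gap *if $y^\circ<y^{**}$.*

The limit exists by monotonicity, and $y^\circ\le y^{**}$. For real $t$, the definition gives

$$t<y^\circ\ \Rightarrow\ \inf_x\mathsf V(x,t)>0,\qquad\qquad t>y^\circ\ \Rightarrow\ \inf_x\mathsf V(x,t)=0. \tag{4}$$

An *estimator* is any sequence of universally measurable maps $T_N:\Delta^N\to[-\infty,+\infty]$. It may use full knowledge of $f$. The main results are these.

- Under Assumption 2 and faithful sampling, $y_N^*\to y^\circ$ almost surely. Hence consistency is equivalent to the absence of a gap (Theorem 9).
- If $\mathsf P$ has a gap, every estimator is inconsistent under i.i.d. sampling from some probability $\mathsf Q\le2\mathsf P$ (Theorem 11).
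- For continuous real-valued costs on a closed set and i.i.d. sampling, a modified procedure is consistent whenever there is no gap (Theorem 12).

The table shows which method is consistent for all distributions without a gap. "None" means that, for some cost in the class, no estimator has this property (Theorem 14).

| Costs | i.i.d. sampling | Stationary ergodic sampling |
|---|---|---|
| Convex sublevel sets in $\mathbb R^d$ | scenario approach | scenario approach |
| Continuous and real-valued, $\mathcal X\subseteq\mathbb R^d$ closed | modified procedure | none |
| Lower semicontinuous on $\mathbb R$ | none | none |
| Convex and lower semicontinuous in $\ell^2$ | none | none |

### 2.3. Discussion of the assumptions and comparison with literature.

The min-max form of Theorem 1 is [18, Theorems 14 and 15]. Under Assumption 1 it is recovered below, and extended to all faithful sequences, by Proposition 5, Theorem 9, and Corollary 10. The paper [18] explicitly requires measurability only in $\delta$ and refers elsewhere for the measurability of solutions. Joint measurability is the hypothesis used in [17].

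Later consistency theorems retain compactness. Pérez-Aros [17, Corollaries 3.1 and 4.1] allows nonconvex closed constraints in a Polish space and ergodic sampling, but assumes eventual level compactness to obtain convergence of values. Geiersbach and Milz [10] treat Banach spaces, with independent scenarios and a bounded, weak* sequentially compact domain. These results cover compact nonconvex problems that my positive results do not. Theorem 14 shows that, in that generality, compactness cannot be replaced by the absence of a gap.

The closest work without compactness is that of Assif, Chatterjee, and Banavar [2, Theorem 2.3]. In the present language, they prove that a gap prevents consistency of $y_N^*$ under i.i.d. sampling. Lemma 4 is their observation, extended to dependent scenarios, and Theorem 11 shows that the obstruction affects every estimator. For i.i.d. scenarios and convex programs that have solutions, the converse follows quickly from the violation bounds of [4, 5]; see also the comparison of (2) and (3) in [6]. I do not claim that special case of Theorem 9 as new. Gaps between a semi-infinite program and its finite subprograms are classical in deterministic optimization [12].

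Without coercivity and independence, neither compactness nor those violation bounds are available. Helly's theorem reduces infeasibility to tuples of $d+1$ scenarios, but the tuples of an ergodic sequence can avoid a set of full product measure. For example, the pairs from an orbit of an irrational rotation all lie on countably many fixed lines (compare [1]). Simply adding directions at infinity does not help either, since disjoint convex sets can share a recession direction. Theorem 8 overcomes the difficulty by finding a *product of events* that consists entirely of infeasible tuples.

## 3. Fundamental properties of the gap and of random convex sets.

The first three statements do not use convexity.

**Lemma 4.** *Under faithful sampling, almost surely $y_N^*\le y^\circ$ for all $N$.*

*Proof.* Let $t>y^\circ$ be rational. By (4) there are points $x_k$ with $\mathsf V(x_k,t)\le2^{-k}$. By the Borel–Cantelli lemma, the event

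$$D=\{\delta:f_\delta(x_k)\le t\text{ for all large }k\}$$

has probability $1$. Almost surely every $\delta^{(i)}$ lies in $D$. Then, for each $N$, we have $\hat f_N(x_k)\le t$ for large $k$, and so $y_N^*\le t$. Intersecting over $t$ proves the claim. ∎

Write $Z(t,\varepsilon)=\{x\in\mathcal X:\mathsf V(x,t)\le\varepsilon\}$. If the costs are lower semicontinuous, so is $\mathsf V(\cdot,t)$, by Fatou's lemma as in [18, Proposition 13]. If in addition $\mathcal X$ is closed, then $Z(t,\varepsilon)$ is closed.

**Proposition 5.** *Let $\mathcal X$ be closed and each $f_\delta$ lower semicontinuous.*

1. *There is no gap if and only if, for each real $t<y^{**}$, the set $Z(t,\varepsilon)$ is bounded for some $\varepsilon>0$.*
2. *Suppose, as in [18], that for some $n$ all sublevel sets of $\hat f_n$ are bounded with positive $\mathsf P^n$-probability. Then for every real $t$ the set $Z(t,\varepsilon)$ is bounded for some $\varepsilon>0$. In particular there is no gap, and $\mathbf L$ has compact sublevel sets.*

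*Proof.* If there is no gap and $t<y^{**}$, then $Z(t,\varepsilon)$ is empty for small $\varepsilon$, by (4). Conversely, let $y^\circ<t<y^{**}$. The sets $Z(t,\varepsilon)$, $\varepsilon>0$, are nonempty, closed, and nested. If one were bounded, they would have a common point $x$. This would give $\mathbf L(x)\le t<y^{**}$, which is impossible. Point 1 follows.

For point 2, fix $t$ and choose $R$ such that, with probability $p>0$, the set $\{\hat f_n\le t\}$ lies in $\{\|x\|\le R\}$. For $\|x\|>R$,

$$p\le\mathsf P^n[\hat f_n(x)>t]\le n\mathsf V(x,t).$$

Thus $Z(t,\varepsilon)$ is bounded for $\varepsilon<p/n$. Finally, $\{\mathbf L\le t\}=Z(t,0)$. ∎

The next lemma is the standard compactness argument.

**Lemma 6.** *Let each $f_\delta$ be lower semicontinuous and the sampling faithful. If $Y\subseteq\mathcal X$ is compact, $t\in\mathbb R$, and $\mathbf L>t$ on $Y$, then almost surely $\hat f_N>t$ on $Y$ for all large $N$.*

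*Proof.* For $x\in Y$ the event $\{f_\delta(x)>t\}$ has positive probability. By lower semicontinuity it is the increasing union, over $n$, of the events $\{f_\delta>t\text{ on }\mathcal X\cap B(x,1/n)\}$, where $B$ denotes an open ball. So one of these has positive probability. Finitely many of the resulting balls cover $Y$, and almost surely all the corresponding events are visited. ∎

Without compactness, the finite cover is replaced by a measurable version of Gordan's alternative. The descent through supporting hyperplanes in its proof is an idea familiar from facial reduction [3] and from convex cores of measures [8].

A set *positively spans* a space if its nonnegative combinations fill the space. By Steinitz's theorem (see [9]), a set that positively spans a space of dimension $k\ge1$ has a subset of at most $2k$ vectors that does so too.

**Lemma 7.** *Let $W$ be a finite-dimensional Euclidean space. Let $K_\delta\subseteq W$ be closed convex cones containing $0$, with $\{(\delta,a):a\in K_\delta\}$ measurable for the product of the completion of $\mathcal F$ and the Borel sets. At least one of the following holds.*

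(i) *For each $\eta>0$ there is $p\in W$ such that*

$$\mathsf P\big[\langle p,a\rangle<0\text{ for all }a\in K_\delta\setminus\{0\}\big]\ge1-\eta.$$

(ii) *There are a subspace $W'\ne\{0\}$ and events $A_1,\dots,A_m$ of positive probability, with $m\le2\dim W'$, such that*

$$W'\subseteq K_{\delta_1}+\dots+K_{\delta_m}\quad\text{for all }(\delta_1,\dots,\delta_m)\in A_1\times\dots\times A_m.$$

*Proof.* Use induction on $\dim W$. In dimension $0$, (i) holds trivially.

Let $S$ be the set of $a\in W$ such that $\mathsf P[K_\delta\cap U\ne\varnothing]>0$ for every open $U\ni a$. The complement of $S$ is covered by countably many open sets, each met by $K_\delta$ with probability $0$. Hence $K_\delta\subseteq S$ almost surely.

Suppose first that $S$ positively spans $W$. Choose $a_1,\dots,a_m\in S$ that positively span $W$, with $m\le2\dim W$. This property is equivalent to

$$\min_{\|p\|=1}\ \max_j\ \langle p,a_j\rangle>0,$$

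so it persists when each $a_j$ moves in a small open neighborhood $U_j$. The events $A_j=\{\delta:K_\delta\cap U_j\neq\varnothing\}$ give (ii) with $W'=W$.

Otherwise there is $q\ne0$ with $\langle q,a\rangle\le0$ for all $a\in S$. Apply the induction hypothesis to the cones $K_\delta\cap q^\perp$ in $q^\perp$. If they satisfy (ii), so do the $K_\delta$. If they satisfy (i), fix $\eta>0$. There are $p_1\in q^\perp$ and an event $G$, with $\mathsf P[G]\ge1-\eta/2$, on which

$$K_\delta\subseteq S\qquad\text{and}\qquad\langle p_1,a\rangle<0\ \text{ for all }a\in(K_\delta\cap q^\perp)\setminus\{0\}.$$

Fix $\delta\in G$. The compact set $\{a\in K_\delta:\|a\|=1,\ \langle p_1,a\rangle\ge0\}$ does not meet $q^\perp$, so on it $\langle q,a\rangle$ is at most some negative constant. The other unit vectors of $K_\delta$ satisfy $\langle p_1,a\rangle<0$ and $\langle q,a\rangle\le0$. Therefore $\langle p_1+nq,\cdot\rangle$ is negative on $K_\delta\setminus\{0\}$ for all large $n$.

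The subsets of $G$ on which this holds for a given $n$ thus increase to $G$. So (i) holds with $p=p_1+nq$ for a large deterministic $n$. ∎

**Theorem 8 (Helly-type alternative).** *Let $C_\delta\subseteq\mathbb R^d$ be convex sets, possibly empty, unbounded, or not closed, with $\{(\delta,x):x\in C_\delta\}\in\mathcal F\otimes\mathrm{Borel}$. Exactly one of the following holds.*

(a) $\sup_x\mathsf P[x\in C_\delta]=1$.

(b) *There are events $A_1,\dots,A_m$ of positive probability, with $m\le2d+2$, such that*

$$C_{\delta_1}\cap\dots\cap C_{\delta_m}=\varnothing\quad\text{for all }(\delta_1,\dots,\delta_m)\in A_1\times\dots\times A_m.$$

*Proof.* If $\mathsf P[x\in C_\delta]>1-\min_j\mathsf P[A_j]$, then each $A_j$ contains some $\delta_j$ with $x\in C_{\delta_j}$. So (a) and (b) exclude each other.

I prove by induction on $e$ that, if all the sets lie in an affine subspace $E$ of dimension $e$, then (a) holds or (b) holds with $m\le2e+2$. Let $W$ be the $(e+1)$-dimensional space of real affine functions on $E$, with any inner product. Put

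$$K_\delta=\{a\in W:a\le0\text{ on }C_\delta\}.$$

These are closed convex cones, and each contains the constant $-1$. Take a countable family of compact balls $B$ of $E$ whose interiors form a base. The complement of the graph of $K$ is

$$\bigcup_B\ \{\delta:C_\delta\cap B\ne\varnothing\}\times\{a:\min_Ba>0\}.$$

Hence Lemma 7 applies.

Suppose that (i) holds. Fix $\eta\in(0,1)$ and the corresponding $p$. Since $-1\in K_\delta$, the number $\lambda=\langle p,1\rangle$ is positive. A linear functional on $W$ that takes the value $1$ at the constant $1$ is evaluation at a point of $E$. So there is $x\in E$ with $\langle p,a\rangle=\lambda a(x)$ for all $a\in W$.

If $x\notin C_\delta$, there is a nonzero $a\in K_\delta$ with $a(x)\ge0$. Indeed, take $a=1$ if $C_\delta$ is empty, and otherwise separate $x$ from $C_\delta$ in $E$, which requires no closedness in finite dimension. It follows that $\mathsf P[x\in C_\delta]\ge1-\eta$. Thus (a) holds.

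Suppose instead that (ii) holds, with $k=\dim W'$ and $m\le2k$. Let $\delta_j\in A_j$ and $x\in\bigcap_jC_{\delta_j}$. Every $a\in W'$ satisfies $a(x)\le0$, and so does $-a$. Hence $x$ lies in the deterministic set

$$E'=\{x\in E:a(x)=0\text{ for all }a\in W'\}.$$

If $E'$ is empty, then (b) holds with $m\le2k\le2e+2$. This is necessarily the case when $e=0$, which starts the induction.

If $E'$ is nonempty, then $W'$ contains no nonzero constant, and $E'$ is an affine subspace of dimension $e-k$. Apply the induction hypothesis to the sets $C_\delta\cap E'$. If they satisfy (a), so do the $C_\delta$. If they satisfy (b), append their events to $A_1,\dots,A_m$. This gives (b) for the $C_\delta$, with at most $2k+2(e-k)+2=2e+2$ events. ∎

## 4. Convergence of the scenario value and solution.

Here is the main result.

**Theorem 9.** *Suppose that Assumptions 1 and 2 hold.*

1. *With the supremum taken over events of positive probability,*
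$$y^\circ=\sup_{A_1,\dots,A_{2d+2}}\ \ \inf_{\delta_1\in A_1,\dots,\delta_{2d+2}\in A_{2d+2}}\ \ \inf_{x\in\mathcal X}\ \max_jf_{\delta_j}(x). \tag{5}$$
2. *For every faithful sequence, $y_N^*\uparrow y^\circ$ almost surely. Hence $y_N^*\to y^{**}$ with probability $1$ if there is no gap, and with probability $0$ otherwise.*

*Conversely, a sampling sequence for which $y_N^*\to y^\circ$ almost surely for every cost satisfying Assumptions 1 and 2 is faithful.*

*Proof.* Let $t<y^\circ$ be real and put $C_\delta=\{x\in\mathcal X:f_\delta(x)\le t\}$. By (4), alternative (a) of Theorem 8 fails. Alternative (b), padded with copies of $\Delta$, gives $2d+2$ events of positive probability such that

$$\max_jf_{\delta_j}(x)>t\quad\text{for all }x\in\mathcal X\text{ and all choices }\delta_j\in A_j. \tag{6}$$

So the right side of (5) is at least $t$.

Now let $t>y^\circ$, and take any events $A_j$ of positive probability. By (4), some $x$ has $\mathsf V(x,t)<\min_j\mathsf P[A_j]$. Each $A_j$ then contains a point $\delta_j$ with $f_{\delta_j}(x)\le t$. So the right side of (5) is at most $t$, and point 1 follows.

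For each rational $t<y^\circ$, a faithful sequence almost surely visits all the events in (6). From that time on, $y_N^*\ge t$. The sequence $y_N^*$ is nondecreasing, so Lemma 4 completes point 2.

For the converse, fix $A\in\mathcal F$, take $\mathcal X=\mathbb R^d$, and let $f_\delta(x)=\mathbb 1_A(\delta)$. Then $y_N^*=\max_{i\le N}\mathbb 1_A(\delta^{(i)})$, while $y^\circ$ is $1$ if $\mathsf P[A]>0$ and $0$ otherwise. Almost sure convergence is exactly the requirement of Definition 2. ∎

*Remarks.* (A) Under stationary ergodic sampling, each event in (6) is visited with positive frequency. The limit is therefore unchanged if $o(N)$ of the first $N$ scenarios are discarded, even by an adversary who sees the data.

(B) Point 2 also holds if $\mathcal X$ is a finite union of Borel pieces, each satisfying Assumption 2, because $y_N^*$ and $y^\circ$ are the minima of the corresponding values on the pieces. This includes convex programs with finitely many binary variables. □

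For solutions, a condition on $\mathbf L$ alone suffices. The proof is the usual convex localization argument.

**Corollary 10.** *Suppose that Assumptions 1 and 2 hold, $\mathcal X$ is closed, each $f_\delta$ is lower semicontinuous, and the sampling is faithful. Suppose that $y^{**}$ is finite and the set $M$ of minimizers of $\mathbf L$ is nonempty and bounded. Then there is no gap. Almost surely, $\hat f_N$ attains its minimum for all large $N$, and every choice of minimizers $x_N^*$ satisfies $\operatorname{dist}(x_N^*,M)\to0$.*

*Proof.* Fix $x^{**}\in M$ and a rational $\eta>0$. On the compact set $Y=\{x\in\mathcal X:\operatorname{dist}(x,M)=\eta\}$ we have $\mathbf L>y^{**}$. By Lemma 6, almost surely the closed convex set $\{\hat f_N\le y^{**}\}$ misses $Y$ for large $N$. Almost surely it also contains $x^{**}$ for all $N$. Being connected, it then lies in $\{\operatorname{dist}(\cdot,M)<\eta\}$. So it is compact, the minimum is attained, and all minimizers are within $\eta$ of $M$.

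For $t<y^{**}$, Lemma 6 applied to $\{x\in\mathcal X:\operatorname{dist}(x,M)\le\eta\}$ now gives $y_N^*>t$ for large $N$. By Lemma 4, $y^\circ=y^{**}$. ∎

One may ask whether another method could succeed where the scenario approach fails. The answer uses a Baire category argument, a technique that in estimation goes back to Le Cam and Schwartz [13]. Write $y^{**}(\mathsf Q)$ for the essential robust value under $\mathsf Q$.

**Theorem 11.** *Suppose that Assumption 1 holds and $\mathsf P$ has a gap. For every estimator $(T_N)$ there is a probability $\mathsf Q\le2\mathsf P$ such that, under i.i.d. sampling from $\mathsf Q$, $T_N$ does not converge in probability to $y^{**}(\mathsf Q)$.*

*Proof.* The set $\mathcal G=\{g\in L^1(\mathsf P):0\le g\le2,\ \int g\,d\mathsf P=1\}$ is a complete metric space. Define

$$\varphi(g)=\arctan y^{**}(g\mathsf P),\qquad\varphi_N(g)=\int\arctan T_N\ d(g\mathsf P)^N.$$

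Each $\varphi_N$ is Lipschitz with constant $N\pi/2$. If the claim were false, then $\varphi_N\to\varphi$ pointwise. By Baire's theorem, a pointwise limit of continuous real functions on a nonempty complete metric space has a point of continuity. I show that $\varphi$ has none.

Choose $t\in(y^\circ,y^{**})$ and, by (4), points $x_k$ such that $D_k=\{\delta:f_\delta(x_k)\le t\}$ satisfies $\mathsf P[D_k]\to1$. For $g\in\mathcal G$ and $\lambda\in(0,1)$, put

$$g_\lambda=(1-\lambda)g+\lambda,\qquad g_{\lambda,k}=\frac{g_\lambda\mathbb 1_{D_k}}{\int_{D_k}g_\lambda\,d\mathsf P}.$$

We have $\lambda\le g_\lambda\le2-\lambda$. Thus $g_\lambda\mathsf P$ has the same null sets as $\mathsf P$, and $\varphi(g_\lambda)=\arctan y^{**}(\mathsf P)$. For large $k$, the density $g_{\lambda,k}$ belongs to $\mathcal G$ and satisfies $\varphi(g_{\lambda,k})\le\arctan t$. Since $g_{\lambda,k}\to g_\lambda$ as $k\to\infty$, and $g_\lambda\to g$ as $\lambda\to0$, the function $\varphi$ is discontinuous at $g$. ∎

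## 5. Nonconvex costs.

Without convexity, the scenario approach can fail even when there is no gap.

*Example* 2. Let $\mathcal X=\mathbb R$, let the scenarios be i.i.d. and uniform on $[0,1]$, and let

$$f_\delta(x)=\cos(\delta x)+\min\{|x|,1\}\ge0.$$

Then $\mathbf L(x)=1+\min\{|x|,1\}$, so $y^{**}=1$, attained only at $0$. For every $x$ and $\alpha\in(0,\pi)$ we have $\mathsf P[\cos(\delta x)>\cos\alpha]\ge\alpha/(2\pi)$. Hence $Z(3/2,1/7)\subseteq(-1,1)$, and there is no gap by Proposition 5.

However, the scenarios are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, a suitable $x$ makes all of $\cos(\delta^{(1)}x),\dots,\cos(\delta^{(N)}x)$ arbitrarily close to $-1$. Thus $y_N^*=0$ for all $N$. □

### 5.1. A procedure for continuous costs.

Let $\mathcal X$ be closed and each $f_\delta$ real-valued and continuous. Fix a dense sequence $(u_k)$ in $\mathcal X$, and put

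$$\mathcal X_j=\{x\in\mathcal X:\|x-u_1\|\le j\},\qquad \hat{\mathsf V}_N(x,t)=\frac1N\#\{i\le N:f_{\delta^{(i)}}(x)>t\}.$$

For $2\le j\le N$ define the real numbers

$$a_N(j)=\min_{x\in\mathcal X_j}\hat f_N(x),\qquad b_N(j)=\min\{t:\hat{\mathsf V}_N(u_k,t)\le1/j\text{ for some }k\le N\}.$$

The first is a scenario value on a ball. The second is a sampled chance-constrained value on a finite set, of the kind studied in [14]. The procedure selects $j$ by comparing them. Let $j_N$ be the largest $j\in\{2,\dots,N\}$ such that

$$b_N(j)\le a_N(j)+1/j, \tag{7}$$

with $j_N=2$ if there is none. The output is $\tilde y_N=b_N(j_N)$, together with the first point $\tilde x_N=u_k$ that attains this value. No knowledge of $\mathsf P$ or of a modulus of continuity is used.

**Theorem 12.** *Suppose that Assumption 1 holds, $\mathcal X$ is closed, each $f_\delta$ is real-valued and continuous, and the scenarios are i.i.d. with law $\mathsf P$. Then, almost surely:*

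1. $\mathsf V(\tilde x_N,\tilde y_N)\to0$.
2. $y^\circ\le\liminf\tilde y_N\le\limsup\tilde y_N\le y^{**}$. *In particular, $\tilde y_N\to y^{**}$ if there is no gap.*
3. *If $Z(t,\varepsilon)$ is bounded for some real $t>y^{**}$ and some $\varepsilon>0$, then there is no gap, $\mathbf L$ attains its minimum, and $\operatorname{dist}(\tilde x_N,\arg\min\mathbf L)\to0$.*

*Proof.* Let

$$\gamma_N=\max_{k\le N}\sup_t|\hat{\mathsf V}_N(u_k,t)-\mathsf V(u_k,t)|.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality [15], the uniform error of an empirical distribution function exceeds $\eta$ with probability at most $2e^{-2N\eta^2}$. So $\gamma_N>\eta$ has probability at most $2Ne^{-2N\eta^2}$, and $\gamma_N\to0$ almost surely.

Put $\ell_j=\inf_{\mathcal X_j}\mathbf L$, so that $\ell_j\downarrow y^{**}$. Evaluating $\hat f_N$ along a minimizing sequence of $\mathbf L$ in $\mathcal X_j$ shows that $a_N(j)\le\ell_j$ almost surely. With Lemma 6, this gives $a_N(j)\uparrow\ell_j$ for all $j$, almost surely. Fix a sample sequence for which these limits hold and $\gamma_N\to0$.

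I claim that, for each $j\ge2$,

$$\limsup_Nb_N(j)\le y\big(1/(2j)\big). \tag{8}$$

Let $t>y(1/(2j))$. There are $t'<t$ and $x$ with $\mathsf V(x,t')\le1/(2j)$. If $u_{k_n}\to x$, continuity and the reverse Fatou lemma give

$$\limsup_n\mathsf V(u_{k_n},t)\le\mathsf P[f_\delta(x)\ge t]\le1/(2j).$$

So $\mathsf V(u_k,t)<1/j$ for some $k$. Since $\gamma_N\to0$, we get $b_N(j)\le t$ for large $N$. This proves (8).

The right side of (8) is at most $y^{**}\le\ell_j$, and it is below $+\infty$ because the costs are real-valued. Whether $\ell_j$ is finite or $+\infty$, it follows that (7) holds for all large $N$. Hence $j_N\to\infty$, and for large $N$

$$\mathsf V(\tilde x_N,\tilde y_N)\le1/j_N+\gamma_N,\qquad\tilde y_N\le\ell_{j_N}+1/j_N.$$

The first inequality proves point 1. It also gives $\tilde y_N\ge y(\varepsilon)$ eventually, for each $\varepsilon$. Together with the second inequality, this proves point 2.

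Under the hypothesis of point 3, we have $Z(s,\varepsilon)\subseteq Z(t,\varepsilon)$ for $s<t$, so there is no gap by Proposition 5. By points 1 and 2, $\tilde x_N$ eventually lies in the compact set $Z(t,\varepsilon)$, and $\mathsf V(\tilde x_N,s)\to0$ for every $s>y^{**}$. By lower semicontinuity, every cluster point $\bar x$ has $\mathsf V(\bar x,s)=0$ for all such $s$. Thus $\mathbf L(\bar x)=y^{**}$, and point 3 follows. ∎

In Example 2 the theorem gives $\tilde y_N\to1$ and $\tilde x_N\to0$. More generally, the two procedures succeed whenever any method can, in the following sense. This type of optimality is inspired by Hanneke's optimistically universal learning [11].

**Corollary 13.** *Let $\mathcal P$ be a family of probabilities that contains every probability $\mathsf Q\le2\mathsf P$ whenever it contains $\mathsf P$. Under Assumptions 1 and 2 and i.i.d. sampling, the following are equivalent:*

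1. *some estimator converges in probability to $y^{**}(\mathsf P)$ for every $\mathsf P\in\mathcal P$;*
2. *no member of $\mathcal P$ has a gap;*
3. *$y_N^*\to y^{**}(\mathsf P)$ almost surely for every $\mathsf P\in\mathcal P$.*

*For the costs of Theorem 12, the same holds without Assumption 2, with $\tilde y_N$ in place of $y_N^*$.*

*Proof.* Theorem 11 gives $1\Rightarrow2$. Theorem 9 or 12 gives $2\Rightarrow3$. The implication $3\Rightarrow1$ is immediate. ∎

### 5.2. Where no procedure exists.

The next result concerns continuity and independence in Theorem 12, and finite dimension in Theorem 9. The definitions of section 2 apply unchanged to subsets of $\ell^2$. The proof is a diagonal construction, of a kind often used against estimators for ergodic processes (see, e.g., [16]).

**Theorem 14.** *In each case below there are a compact metric space $\Delta$ and a jointly lower semicontinuous cost $f$ with the following property: no estimator converges in probability to $y^{**}$ for all sampling sequences of the stated kind whose marginal has no gap.*

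1. *$\mathcal X=\mathbb R$, $f$ takes values in $\{0,1\}$, and the sampling is i.i.d.*
2. *$\mathcal X$ is a closed convex subset of $\ell^2$, each $f_\delta$ is convex, and the sampling is i.i.d.*
3. *$\mathcal X=[1,\infty)$, each $f_\delta$ is $1$-Lipschitz with values in $[0,1]$, and the sampling is stationary and ergodic.*

*Proof.* In each case $\Delta$ will be a countable product of finite sets. For $\xi\in\Delta$ and a sequence $r=(r_j)$ in $\{1,2,\dots,\infty\}$, I will define a law $\mathsf S_{r,\xi}$ of sampling sequences of the stated kind. Let $\mathsf M_r$ be its average over uniformly distributed $\xi$. Let $r^J$ be obtained from $r$ by replacing the entries of index $j\ge J$ by $\infty$. For every $r$ with finite entries, the following will hold.

- (α) For almost every $\xi$, the marginal of $\mathsf S_{r^J,\xi}$ has $y^\circ=y^{**}=0$.
- (β) For every $\xi$, the marginal of $\mathsf S_{r,\xi}$ has $y^\circ=y^{**}\ge1$.
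- (γ) On any event determined by the first $N$ scenarios, $\mathsf M_r$ and $\mathsf M_{r^J}$ differ by at most $N^2\sum_{j\ge J}1/r_j$.

These properties suffice. Suppose that $(T_N)$ is consistent for all sequences of the stated kind without a gap. Given $r_1,\dots,r_{J-1}$ and $N_{J-1}$, with $N_0=0$, the sequence $r^J$ is already determined. By (α) and dominated convergence, there is $N_J>N_{J-1}$ such that

$$\mathsf M_{r^J}[T_{N_J}<1/2]\ge3/4.$$

Set $r_J=2^{J+2}N_J^2$ and continue. For the resulting $r$, property (γ) gives

$$\mathsf M_r[T_{N_J}<1/2]\ge\frac34-\sum_{j\ge J}2^{-j-2}\ge\frac12\qquad\text{for all }J.$$

But (β) and dominated convergence give $\mathsf M_r[T_N<1/2]\to0$, a contradiction.

*Case 1.* Let $\Delta=\prod_{j,k\ge1}\{0,\dots,k\}$, with points $\delta=(\delta_{jk})$. For each $j$, embed the Cantor space $\prod_{k\ge1}\{0,\dots,k\}$ homeomorphically in $[2j,2j+1]$. Put $f_\delta(x)=0$ if $x$ represents a sequence $(i_k)$ in the $j$th copy and $i_k\ne\delta_{jk}$ for all $k$. Put $f_\delta(x)=1$ at all other points. The zero set is closed in $\Delta\times\mathbb R$, so $f$ is lower semicontinuous.

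Under $\mathsf S_{r,\xi}$ the scenarios are i.i.d. and have independent coordinates. The coordinate $\delta_{jk}$ is uniform on $\{0,\dots,k\}\setminus\{\xi_{jk}\}$ if $k\le r_j$, and uniform on $\{0,\dots,k\}$ otherwise.

If $r_j=\infty$, the point $(\xi_{jk})_k$ of the $j$th copy has cost $0$ almost surely. Since $f\ge0$, this gives (α). If $r_j<\infty$, then for every sequence $(i_k)$,

$$\mathsf P[\delta_{jk}\ne i_k\text{ for all }k]\le\prod_{k>r_j}\frac{k}{k+1}=0. \tag{9}$$

When all $r_j$ are finite, it follows that $\mathsf V(x,t)=1$ for all $x$ and all $t<1$. This gives (β).

For (γ), note that the vectors $(\delta^{(1)}_{jk},\dots,\delta^{(N)}_{jk})$ are independent over $(j,k)$ under both mixtures. Their laws differ only when $j\ge J$ and $k>r_j$. For such a pair, put $m=k+1$. Under $\mathsf M_r$ every vector has probability $m^{-N}$. Under $\mathsf M_{r^J}$, a vector with $s$ distinct entries has probability

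$$\Big(1-\frac sm\Big)(m-1)^{-N}\ \ge\ \Big(1-\frac{N^2}{m^2}\Big)m^{-N}.$$

The inequality is trivial if $N>m$. Otherwise it follows from $s\le N$ and $(1-1/m)^{-N}\ge1+N/m$. The two laws are therefore within $N^2/(k+1)^2$ in total variation. Summing over $k>r_j$ and $j\ge J$ gives (γ).

*Case 2.* Keep $\Delta$ and the sampling laws of case 1, so that (γ) holds. Index the coordinates of $\ell^2$ by the integers $j\ge1$ and the triples $(j,k,i)$ with $j,k\ge1$ and $0\le i\le k$. Let

$$\mathcal X=\Big\{x\in\ell^2:\ x\ge0,\quad\sum_j\frac{x_j}{j}=1,\quad\sum_{i=0}^kx_{jki}=2^{-k}x_j\ \text{ for all }j,k\Big\}.$$

This set is convex, and it is closed because $(1/j)\in\ell^2$. Put $f_\delta(x)=0$ if $x_{j,k,\delta_{jk}}=0$ for all $j,k$, and $f_\delta(x)=+\infty$ otherwise. This cost is convex in $x$ and jointly lower semicontinuous.

If $r_j=\infty$, take $x_j=j$, $x_{j,k,\xi_{jk}}=j2^{-k}$ for all $k$, and all other coordinates zero. This point of $\mathcal X$ has cost $0$ almost surely, which gives (α). On the other hand, every $x\in\mathcal X$ has some $x_j>0$, and hence indices $i_k$ with $x_{j,k,i_k}>0$ for all $k$. A finite cost requires $\delta_{jk}\ne i_k$ for all $k$. By (9), property (β) holds with $y^\circ=y^{**}=+\infty$.

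*Case 3.* Let $\Delta=\prod_{j\ge1}\{0,1\}$. Put $f_\delta(j)=\delta_j$ at the positive integers and interpolate linearly. Under $\mathsf S_{r,\xi}$ the coordinates evolve independently of each other. If $r_j=\infty$, coordinate $j$ is constantly $\xi_j$. Otherwise it starts from a fair coin and flips at each step with probability $1/(2r_j)$. Each coordinate process is stationary and mixing. So is their product, which is therefore ergodic.

Almost every $\xi$ has $\xi_j=0$ for some $j\ge J$, which gives (α). If all $r_j$ are finite, the marginal is uniform. Then $\mathsf V(x,t)\ge1/4$ for all $x$ and all $t<1$, which gives (β). Finally, couple $\mathsf M_r$ and $\mathsf M_{r^J}$ by using the same initial state and the same flips for $j<J$. Their first $N$ scenarios differ with probability at most $N\sum_{j\ge J}1/(2r_j)$. This gives (γ). ∎

## 6. Back to constraint sets.

Theorem 9 now yields the extension of Theorem 1 announced in the introduction.

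**Theorem 15.** *Let the sets $\Theta_\delta\subseteq\mathbb R^d$ be convex, with $\{(\delta,\theta):\theta\in\Theta_\delta\}\in\mathcal F\otimes\mathrm{Borel}$, and let the sampling be faithful.*

1. *The value of (3) converges almost surely to the limit, as $\varepsilon\downarrow0$, of the value of (2). The approach is consistent if and only if this limit is the value of (1).*
2. *If (2) is feasible for every $\varepsilon\in(0,1)$, then almost surely (3) is feasible for every $N$. Otherwise, almost surely (3) is infeasible for all large $N$.*
3. *If the sets are closed and (1) has a unique solution $\theta^{**}$, then the approach is consistent. Almost surely, (3) has solutions for all large $N$, and any choice of them converges to $\theta^{**}$.*

*Proof.* As in [18], let $f_\delta(\theta)=c^\top\theta$ on $\Theta_\delta$ and $f_\delta(\theta)=+\infty$ elsewhere in $\mathcal X=\mathbb R^d$. Assumptions 1 and 2 hold. We have $\mathsf V(\theta,t)=\mathsf P[\theta\notin\Theta_\delta]$ if $c^\top\theta\le t$, and $\mathsf V(\theta,t)=1$ otherwise. Hence $y^{**}$, $y(\varepsilon)$, and $y_N^*$ are the values of (1), (2), and (3).

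Point 1 is Theorem 9. Point 2 is its special case $c=0$, in which all values are $0$ or $+\infty$. Point 3 is Corollary 10. ∎

## 7. Conclusions.

For measurable convex programs in finite dimension, every faithful sampling sequence leads to the same deterministic limit, the vanishing-risk value. Coercivity is one way of ensuring that this value equals the essential robust one. On a family of distributions closed under bounded reweighting, the scenario approach is consistent as soon as any estimator is. For continuous real-valued nonconvex costs on a closed set and i.i.d. scenarios, the procedure of section 5.1 has the same property.

Two questions remain open.

- Can the number $2d+2$ in Theorem 8 be lowered to the Helly number $d+1$?
- The procedure of section 5.1 requires global minimization on compact sets, and no claim is made about its computational cost or speed of convergence. For which nonconvex costs does an efficient procedure have the same guarantee?

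## References

[1] J. Aaronson, R. Burton, H. Dehling, D. Gilat, T. Hill, and B. Weiss, *Strong laws for L- and U-statistics*, Trans. Amer. Math. Soc., 348 (1996), pp. 2845–2866.

[2] M. Assif P. K., D. Chatterjee, and R. Banavar, *Scenario approach for minmax optimization with emphasis on the nonconvex case: Positive results and caveats*, SIAM J. Optim., 30 (2020), pp. 1119–1143; numbering as in arXiv:1906.01476.

[3] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[4] G. C. Calafiore and M. C. Campi, *The scenario approach to robust control design*, IEEE Trans. Automat. Control, 51 (2006), pp. 742–753.

[5] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim., 19 (2008), pp. 1211–1230.

[6] M. C. Campi and S. Garatti, *A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality*, J. Optim. Theory Appl., 148 (2011), pp. 257–280.

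[7] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin, 1977.

[8] I. Csiszár and F. Matúš, *Convex cores of measures on $\mathbb R^d$*, Studia Sci. Math. Hungar., 38 (2001), pp. 177–190.

[9] C. Davis, *Theory of positive linear dependence*, Amer. J. Math., 76 (1954), pp. 733–746.

[10] C. Geiersbach and J. Milz, *Sample-based consistency in infinite-dimensional conic-constrained stochastic optimization*, preprint, arXiv:2507.06982.

[11] S. Hanneke, *Learning whenever learning is possible: Universal learning under general stochastic processes*, J. Mach. Learn. Res., 22 (2021), paper 130.

[12] D. F. Karney, *Duality gaps in semi-infinite linear programming—an approximation problem*, Math. Program., 20 (1981), pp. 129–143.

[13] L. Le Cam and L. Schwartz, *A necessary and sufficient condition for the existence of consistent estimates*, Ann. Math. Statist., 31 (1960), pp. 140–150.

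[14] J. Luedtke and S. Ahmed, *A sample approximation approach for optimization with probabilistic constraints*, SIAM J. Optim., 19 (2008), pp. 674–699.

[15] P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab., 18 (1990), pp. 1269–1283.

[16] D. S. Ornstein and B. Weiss, *How sampling reveals a process*, Ann. Probab., 18 (1990), pp. 905–930.

[17] P. Pérez-Aros, *Ergodic approach to robust optimization and infinite programming problems*, Set-Valued Var. Anal., 29 (2021), pp. 409–423; numbering as in arXiv:1902.10325.

[18] F. A. Ramponi, *Consistency of the scenario approach*, SIAM J. Optim., 28 (2018), pp. 135–162.
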